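# Critical Level Contours in the Two-parameter Gaussian Unitary Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curves along which an energy level meets the Fermi energy are studied for a Hamiltonian that depends linearly on two external parameters. The Hamiltonian and both perturbations are independent Gaussian unitary matrices, the Fermi energy is at the band center, and the large-matrix limit is taken on the scale of the level spacing. All the curves are shown to be closed. Given the whole pattern, the number of occupied levels rises or falls across each curve by an independent fair coin toss. The probability that no curve separates two points at distance $R$ decays as $R^{-1/4}$, and the density of pairs of points on a common curve decays as $R^{-1}$. Both amplitudes and a continuous family of nesting exponents are determined. The exponents are those of the conformal loop ensemble CLE$_4$. Convergence of the curves themselves to CLE$_4$ is not proved.

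---

After a suitable rescaling, the motion of the levels of a chaotic quantum system under an external perturbation is believed to depend on symmetry alone. This idea grew out of the level dynamics of Pechukas and Yukawa [1] and was made quantitative by Simons and Altshuler [2]. Taniguchi, Hashimoto, Simons and Altshuler [3] treated two perturbations at once, one of which breaks time-reversal symmetry. They found the two-point correlator of the density of states throughout the Pandey–Mehta crossover [4].

A second parameter raises questions of a new kind. At fixed energy, the density of states is now carried by curves in the parameter plane. For a quantum dot controlled by a gate voltage and a magnetic field, these are the resonance lines across which the number of occupied levels changes. A density correlator locates pieces of these curves, but it does not say which pieces are joined, whether the curves close, or how they are nested.

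Such questions have proved difficult for smooth random functions. Bogomolny and Schmit conjectured that the nodal lines of chaotic wave functions behave like critical percolation [5]. Numbers of components have been studied for random waves and random algebraic curves [6]. Conformal invariance has been established for several lattice loop models, including double dimers and the four-state Potts model [7]. We know of no earlier determination of a connectivity exponent for the contours of a random matrix family.

In this Letter we determine such exponents in the unitary limit of the crossover, where time-reversal symmetry is completely broken. We use the standard Gaussian model of that limit. A GUE matrix of variance $s$ has density proportional to $\exp(-\mathrm{Tr}X^2/2s)$, and $\mathrm{ind}\,X$ denotes the number of negative eigenvalues of $X$. Let

$$H(x)=H_0+x_1H_1+x_2H_2,\tag{1}$$

where $H_0,H_1,H_2$ are independent $N\times N$ GUE matrices of variances $N,1,1$. The mean spacing at zero energy tends to $\pi$, so $x/\pi$ is the dimensionless parameter of Refs. [2,3]. Put

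$$f_N(x)=\pm e^{-x\cdot x/2}\det H(x),\qquad h_N(x)=\mathrm{ind}\,H(x),\tag{2}$$

with an independent fair sign. We consider $f$ up to a positive factor and the height $h$ up to an additive constant. Convergence means locally uniform convergence of the entire functions $f$, together with pointwise convergence of $h$ on $\{f\ne0\}$.

**Theorem 1.** *As $N\to\infty$, $(f_N,h_N)$ converges in law to a pair $(f,h)$ whose law is invariant under rigid motions. Almost surely the real curve $\{f=0\}$ is nonsingular and all its components are closed curves, called ovals. Let $\sigma_\gamma=\pm1$ be the change of $h$ on entering the oval $\gamma$. Given $f$, the signs $\sigma_\gamma$ are independent and uniform.*

**Theorem 2.** *In this limit, let $\mathcal N(R)$ be the number of ovals that separate two fixed points at distance $R$. Fix $\alpha\in(-\pi,\pi)$, put $\beta=\alpha/2\pi$, and let $G$ be the Barnes function. As $R\to\infty$,*

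$$E(\cos\alpha)^{\mathcal N(R)}\sim[G(1+\beta)G(1-\beta)]^2\,(2R^2)^{-2\beta^2}.\tag{3}$$

*In particular, the two points lie in the same component of $\{f\neq0\}$ with probability*

$$P\{\mathcal N(R)=0\}\sim2^{-1/8}[G(\tfrac54)G(\tfrac34)]^2\,R^{-1/4}.\tag{4}$$

**Theorem 3.** *On a fixed straight line, the ordered pairs of distinct zeros of $f$ that belong to the same oval have, at separation $R$, the intensity*

$$\Gamma(R)=\frac{R\,\Phi(R)}{\pi^2}\,e^{R^2/2}\int_R^\infty e^{-u^2/2}\,du,\tag{5}$$

*where*

$$\Phi(R)=\lim_{N\to\infty}e^{-R^2/2}\,\frac{E|\det H(0,0)\det H(R,0)|}{E(\det H(0,0))^2}.\tag{6}$$

*As $R\to\infty$, $\Gamma(R)\sim G(\frac32)^4/(\sqrt2\,\pi^2R)$.*

Two limits provide checks. For small $R$, Eq. (5) gives $\Gamma\simeq R/(\pi\sqrt{2\pi})$. This is the density of double crossings by a single parabolic level whose curvature has mean square $4$, the value given by the Zakrzewski–Delande law [8]. For large $R$, the exponent $\alpha^2/\pi^2$ in Eq. (3) is twice the one-point nesting exponent of CLE$_4$. The exponents $1/4$ and $1$ correspond to the dimensions $15/8$ of its gasket and $3/2$ of its loops [9].

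Three earlier ideas lie behind the proof. Vinnikov showed that the Hermitian determinantal representations of a real plane curve lie on translates of one torus in its Jacobian, which are distinguished by signs on the real components [10]. This suggests Theorem 1, but the Gaussian weight is not constant on those tori, and we make no claim at finite $N$. Determinant-preserving deformations of the type (25) below come from Livšic's theory [11]. Reversing an arc of a contour to create two vortices is a Coulomb-gas argument, with which Kondev and Henley predicted a $1/R$ law for Gaussian surfaces [12].

The new step is a matrix ensemble with two vortices, together with a flow that carries one vortex around an oval and preserves the ensemble as $N\to\infty$. A complete circuit reverses the sign of that oval and of no other.

We begin by constructing the limit. Standard facts about the GUE, Wick products and hypercontractivity are taken from Ref. [13], and $c$ denotes a constant that may change.

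Let $n=N+O(1)$, and let $C,A_1,A_2$ be independent $n\times n$ GUE matrices of variances $N,1,1$. Let $W$ have a fixed number of independent standard complex Gaussian columns $w_r$, and put $X=C+y\cdot A$. A *bordered determinant* is a linear combination, with bounded coefficients, of $\det(X-z)$ and its products with minors of $W^*(X-z)^{-1}W$. Examples are $\det(X+WTW^*)$ and $w_r^*\,\mathrm{adj}(X+WTW^*)\,w_l$ for bounded $T$.

Write $P_0$ for the Gaussian law, $Z=E(\det C)^2$, and $P_1=Z^{-1}(\det C)^2P_0$. Let $\|\cdot\|_r$ be the $L^r$ norm over $A,W$ at fixed $C$. We call a random variable $B$ *moderate* if $E\|B\|_r^2=O(Z)$ for every finite $r$.

**Lemma 1.** *Under $P_a$, $a=0,1$, bordered determinants with fixed coefficients, divided by $\det C$, converge jointly in law, locally uniformly in $(y,z)\in\mathbb C^3$. The maximum modulus $B$ of a bordered determinant on a compact set is moderate, and $B^2/(\det C)^2$ is uniformly integrable under $P_1$.*

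*Proof.* Diagonalize $C$. Under $P_a$ its eigenvalues $\lambda_i$ form a determinantal projection process with even density $\rho\le c\min(1,\lambda^2)^a$. They converge to the sine process of density $1/\pi$ for $a=0$, and to its reduced Palm process at zero for $a=1$. For $\phi\ge0$, Andréief's formula and the bound $\det M\le e^{\mathrm{Tr}(M-1)}$ for positive $M$ give

$$E_a\prod_i\phi(\lambda_i)\le\exp\int(\phi-1)\rho .\tag{7}$$

The sum of $1/\lambda_i$ over $|\lambda_i|>L$ has mean zero and variance $O(1/L)$. The corresponding sum of $|\lambda_i|^{-3/2}$ has mean $O(L^{-1/2})$. We may therefore couple the spectra so that the points, $\sum1/\lambda_i$ and $\sum|\lambda_i|^{-3/2}$ converge almost surely. Then $\det(1-zC^{-1})$ converges and is bounded by $ce^{c|z|^{3/2}}$, with a random constant.

Now expand in Wick products. On a determinant, $\sum\partial_{ij}\partial_{ji}=-\sum\partial_{ii}\partial_{jj}$. Hence the contractions of $A$ replace $z$ by $z'=z+i\tau\sqrt{y\cdot y}$, averaged over a standard real Gaussian $\tau$. A contraction of $w_r$ with $w_r^*$ removes a border and produces $\pm\partial_z$. Every bordered determinant is thus a finite combination of $z$-derivatives of series

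$$F=\sum_{S\subset\{1,\dots,n\}}\chi_S\;E_\tau\prod_{i\notin S}(\lambda_i-z').\tag{8}$$

Here $\chi_S$ is the Wick-ordered determinant of the $S$-block of $y\cdot A$ with the remaining borders. The $\chi_S$ are orthogonal and have degree $|S|+O(1)$. Counting permutations gives $E|\chi_S|^2\le c^{|S|+1}|S|!$. By hypercontractivity,

$$\|F\|_r^2\le c\sum_Sc^{|S|}|S|!\,E_\tau\prod_{i\notin S}|\lambda_i-z'|^2=c\,E_\tau\int_0^\infty e^{-u}\prod_i\big(|\lambda_i-z'|^2+cu\big)\,du.\tag{9}$$

The last product is $|\det(C-z'')|^2$ for a point with $|z''|^2=|z'|^2+cu$, and $z''$ has Gaussian tails. After division by $\det C$, each term of (8) converges. The correspondingly normalized majorant (9) converges to the majorant of the limiting series. So the series converges in $L^2$ over $A,W$, and Cauchy's formula controls derivatives and maxima.

The same expansion applied to $C$ gives, in terms of Hermite polynomials,

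$$E|\det(C-z)|^2=n!\,N^n\sum_{k\le n}\frac{|\mathrm{He}_k(z/\sqrt N)|^2}{k!}.$$

We have $|\mathrm{He}_k(u)|^2/k!\le c(k+1)^{-1/2}e^{2\sqrt k|u|}$ and $Z\sim c\,n!N^n\sqrt n$. The left side is therefore at most $ce^{c|z|}Z$, and $B$ is moderate. Finally, (7) bounds $E_1|\det(1-zC^{-1})|^{5/2}$ for bounded $z$, because $\rho$ is even and $O(\lambda^2)$. With (9), this gives uniform integrability. ∎

The origin of the parameter plane can be moved by an orthogonal substitution. For $b=(b_1,0)$ and $\tan\phi=b_1/\sqrt N$, put $C'=(C+b_1A_1)\cos\phi$, $A_1'=(A_1-b_1C/N)\cos\phi$ and $A'_2=A_2$. Then

$$C+y\cdot A=m\,(C'+\tilde y\cdot A'),\qquad \tilde y=y-b+O(1/N),\qquad m^n\to e^{[y\cdot y-(y-b)\cdot(y-b)]/2},\tag{10}$$

where $m=(1+b\cdot y/N)\cos\phi$. This explains the Gaussian factor in (2).

**Lemma 2.** *The limit $(f,h)$ exists and its law is invariant under rigid motions. Almost surely $f$ and $\nabla f$ have no common real zero.*

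*Proof.* Lemma 1 gives the limit of $f_N$. For real $y$, given $X$, each component of $\nabla_y\log\det(X-i)$ is Gaussian, with mean $O(|y|)$ and variance at most $\mathrm{Tr}(1+X^2)^{-1}$. Its moments are bounded by (7). By Morrey's inequality, the oscillation of $\log\det(X-i)$ on compact real sets is tight.

The limit of $\det(X-z)/\det C$ therefore has no zero with $y$ real and $z=i$. By Hurwitz's theorem it has none with $y$ real and $\mathrm{Im}\,z>0$. Differences of $h$ are variations of its argument through this region, divided by $\pi$, so they converge. Invariance follows from (10) and the isotropy of $(H_1,H_2)$.

Let $\Delta(x)=e^{-|x|^2/2}|\det(H(x)-i)|$, normalized together with $f$, and put

$$I=(\Delta/|f|)^{3/4}\,\Delta/(|f|+|\nabla f|).$$

At $x=0$, given the spectrum, $\nabla f/f$ is a planar Gaussian of variance $\sum\lambda_i^{-2}$. If $\lambda_1$ is the level nearest to zero, it follows that

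$$EI(0)\le c\,E\Big[\min(1,|\lambda_1|)\prod_i(1+\lambda_i^{-2})^{7/8}\Big].$$

The part with $|\lambda_1|>1$ is bounded by (7). Conditioning on a level at $u\in[-1,1]$ leaves a projection process of density at most $c\min(1,(\lambda-u)^2)$. On $|\lambda|\ge|u|$ this is at most $4c\min(1,\lambda^2)$. So (7) bounds the remaining part by $c\int_{-1}^1|u|^{-3/4}du$.

By Fatou's lemma and stationarity, the limiting $I$ is locally integrable. Near a singular zero $x_0$ it would be at least $c|x-x_0|^{-5/2}$, so there is no such zero. ∎

The large-distance behavior will come from the next lemma. For $W$ with two columns, let $M=W^*X^{-1}W$. Define $\mathcal D(X)$ as the root mean square over $W$ of $|\det X|(1+\|M\|+|\det M|)$.

**Lemma 3.** *Let $X,X'$ be jointly Gaussian $n\times n$ GUE matrices of variance $N$ and correlation $\rho_R=(1+R^2/N)^{-1/2}$. Let $F=|\det|^ae^{i\alpha\,\mathrm{ind}}$, with $a\in\{0,1\}$ and $|\alpha|<\pi$. Take upper or lower limits as $N\to\infty$, and then let $R\to\infty$. Then*

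$$\frac{E\,F(X)\overline{F(X')}}{E|F(X)|^2}\sim\big[G(1+\tfrac a2+\beta)G(1+\tfrac a2-\beta)\big]^2(2R^2)^{-a/2-2\beta^2}.\tag{11}$$

*In the same order of limits, for every fixed $L$,*

$$Z^{-1}E\,\mathcal D(X)\mathcal D(X')=O(1/R),\qquad Z^{-1}E\big[\mathcal D(X)\mathcal D(X');\,|\mathrm{ind}X-\mathrm{ind}X'|\le L\big]=o(1/R).\tag{12}$$

*Proof.* Rescale to unit variance for the first step. The Wick-ordered Schur functions ${:}s_\lambda(X){:}$ form an orthogonal basis of the invariant functions. Their squared norms are the Ginibre averages $\prod_{\square\in\lambda}(n+c_\square)$, where $c_\square$ is the content of a box [14]. The left side of (11) is thus an average of $\rho_R^{|\lambda|}$ with nonnegative weights.

Conditioning on the corner of size $n-j$ replaces ${:}s_\lambda{:}$ by the same function of the corner. Consequently $T_j=E|E[F\,|\,\text{corner}]|^2/E|F|^2$ is the average, with the same weights, of

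$$r_j(\lambda)=\prod_{\square\in\lambda}\Big(1-\frac j{n+c_\square}\Big).\tag{13}$$

Fix a small $\delta>0$ and let $j_\pm=\lfloor(1\pm2\delta)R^2/2\rfloor$. For large $R$ and then large $N$, we have $r_{j_+}\le\rho_R^{|\lambda|}\le r_{j_-}$ whenever $|\lambda|\le\delta n$. For larger diagrams all three numbers are at most $e^{-\delta R^2/4}$, because they decrease when boxes are added. It is therefore enough to find $T_j$ for $N\to\infty$ and then $2j\simeq R^2\to\infty$.

The numerator of $T_j$ involves two independent borders, of $j$ columns each, attached to one corner $C$. Let $W$ collect all $2j$ columns and put $M=W^*C^{-1}W$. After division by $N$, the two Schur complements are $-M_{11}+o(1)$ and $-M_{22}+o(1)$, where $M_{11},M_{22}$ are the diagonal $j\times j$ blocks.

Under $P_a$, the matrix $M$ converges to the principal-value sum $\sum u_iu_i^*/\lambda_i$, with independent standard complex Gaussian vectors $u_i$. By the theorem of Borodin, Olshanski and Qiu [15], this sum has density proportional to $\det(1+M^2)^{-2j-a}$. Lemma 1 supplies uniform integrability, so under this law

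$$\lim_N T_j=\frac{E\,|\det M_{11}\det M_{22}|^a\,e^{i\alpha(\mathrm{ind}M_{11}-\mathrm{ind}M_{22})}}{E|\det M_{22}|^{2a}}.$$

The measure $\det(1+M^2)^{-2j}dM$ is the rotation-invariant measure on the graphs $\{(u,u'):u'=Mu\}$. The rotation $(u_2,u_2')\mapsto(u_2',-u_2)$ preserves it and replaces $M$ by

$$M'=\begin{pmatrix}M_{11}-M_{12}M_{22}^{-1}M_{21}&M_{12}M_{22}^{-1}\\M_{22}^{-1}M_{21}&-M_{22}^{-1}\end{pmatrix}.$$

Taking a Schur complement gives $|\det M'|=|\det M_{11}/\det M_{22}|$ and $\mathrm{ind}M'=\mathrm{ind}M_{11}+j-\mathrm{ind}M_{22}$. Comparing Gram determinants gives $\det(1+M'^2)=\det(1+M^2)/(\det M_{22})^2$. Write the eigenvalues of $M'$ as $\tan(\theta_k/2)$, with $|\theta_k|<\pi$. Since $E_{\mathrm{CUE}(2j)}|\det(1+U)|^2=2j+1$, we obtain

$$\lim_NT_j=(2j+1)^{-a}\,E_{\mathrm{CUE}(2j)}\prod_k|2\sin\theta_k|^ae^{-i\pi\beta\,\mathrm{sgn}\,\theta_k}.\tag{14}$$

This average is a Toeplitz determinant with two antipodal Fisher–Hartwig singularities, of root exponent $a/2$ and jumps $\pm\beta$. For $|\beta|<1/2$, Ehrhardt's theorem [16] states that it is asymptotic to

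$$(2j)^{a^2/2-2\beta^2}\,2^{-a^2/2-2\beta^2}\,\big[G(1+\tfrac a2+\beta)G(1+\tfrac a2-\beta)/G(1+a)\big]^2.$$

Letting $\delta\to0$ proves (11).

Integrate (11), with $a=1$, over $\alpha$. The integrand is dominated by its value at $\alpha=0$ and is $o(1/R)$ for $\alpha\ne0$. This proves (12) with $\mathcal D$ replaced by $|\det|$ and with $L=0$.

To pass to $\mathcal D$, let $X^{(k)}$ be $X$ extended by $k$ GUE rows and columns. Average its determinant over the new corner, and use the equivalence of the $L^1$ and $L^2$ norms for Gaussian polynomials of degree at most four. This gives

$$\mathcal D(X)\le c\sum_{k=0}^2N^{-k}E\big[\,|\det X^{(k)}|\;\big|\,X\big].$$

Here we used that an off-diagonal entry of $M$ has no larger $L^2$ norm than a diagonal one. Also $E(\det X^{(k)})^2=O(N^{2k}Z)$, and bordering changes the index by at most two.

Let $U$ be the Ornstein–Uhlenbeck operator of correlation $\sqrt{\rho_R}$. It preserves positivity and commutes with the conditional expectation above. The first expectation in (12) equals $\|U\mathcal D\|^2$, and the second is at most $(2L+1)\sum_i\|U(\mathcal D1_{\mathrm{ind}=i})\|^2$. Both are therefore bounded by the corresponding quantities for the $|\det X^{(k)}|$. ∎

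We now introduce the vortices. For a pair $u=(u_1,u_2)$ of numbers, vectors or matrices, write $u^\perp=(-u_2,u_1)$ and $u\cdot u'=u_1u_1'+u_2u_2'$. Take $n=N-1$ and two vectors $w=(w_1,w_2)$. Given $p,v\in\mathbb R^2$ and $0\le t<1$, put

$$q=p+2tv^\perp,\quad y=x-q,\quad y'=x-p,\quad\ell=y\cdot v,\quad K=w_1w_2^*-w_2w_1^*.$$

With $X=C+y\cdot A$ as before, define

$$\mathcal H(x)=\begin{pmatrix}\ell&y'\cdot w^*\\y\cdot w&X+tK\end{pmatrix}=\mathcal H(q)+y\cdot\mathcal A,\qquad\mathcal A_r=\begin{pmatrix}v_r&w_r^*\\w_r&A_r\end{pmatrix}.\tag{15}$$

Its determinant vanishes at $p$ and at $q$. At $t=0$ it is the Hermitian family (1), centered at $p$ and having a zero level there. For $t>0$ it is not Hermitian, but its determinant is still real. Indeed $y_1y_2'-y_2y_1'=2t\ell$, so the anti-Hermitian part of the Schur complement cancels:

$$\det\mathcal H=\ell\det\hat H,\qquad\hat H=X+WTW^*,\qquad T=-\frac{yy'^{\,\mathsf T}+y'y^{\mathsf T}}{2\ell}.\tag{16}$$

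Where $\ell=0$ and $y\neq0$, we have $y'=ry$ with $r$ real. The compression of $K$ to the orthogonal complement of $y\cdot w$ vanishes, so there

$$\det\mathcal H=-r\,(y\cdot w)^*\,\mathrm{adj}(X)\,(y\cdot w).\tag{17}$$

Regard points of the plane as complex numbers, and let $\theta\in(0,\pi)$ equal $\arg(y/y')$ modulo $\pi$. Set

$$f=\pm e^{-y\cdot y/2}\det\mathcal H,\qquad h=\mathrm{ind}\,\hat H-\theta/\pi,\tag{18}$$

again with a fair sign. We call $(p,q,f,h)$ a *state*.

The height extends continuously, in all the variables, to the set where $f(x)\neq0$. To see this, note that $\hat H$ and $X$ have the same compression to the complement of $y\cdot w$. Near $\ell=0$, Eqs. (16) and (17) show that $\mathrm{ind}\,\hat H$ exceeds the index of this compression by one if $r\ell>0$, and by zero otherwise. Since $\mathrm{Im}(y/y')$ has the sign of $-\ell$, the angle $\theta$ is near $\pi$ in the first case and near $0$ in the second. As $t\to0$, $h$ tends to $\mathrm{ind}\,\mathcal H-1$, which is the height (2) up to a constant.

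The vortex ensemble is

$$d\mu_N=\frac{|\nabla f(p)|\,|\nabla f(q)|}{\pi^2Z}\,\varrho\;d^2p\,dt\,d^2v\,dP_0,\qquad\varrho=(1-t^2)\,e^{-(1-t^2)^2|v|^2/2}.\tag{19}$$

To take its limit, divide $f$ by $|\det C|$ and work under $P_1$. Lemma 1 gives the convergence of $f$ and of weights quadratic in $f$. On bounded sets of $(p,q)$, the factor $\varrho$ makes every power of $|v|$ integrable. The heights are tight, because $|h-\mathrm{ind}X|\le3$ and $|\mathrm{ind}X-\mathrm{ind}\,C|$ is at most the number of zeros of $\det X$ between $q$ and $x$. We pass to a subsequence along which the heights at rational points also converge in law, and call the limit $\mu$.

The measure $\mu$ is invariant under translations and rotations. It is carried by states in which $p\ne q$ are regular zeros of $f$. Two properties of the height survive the limit:

(a) The function $h+\pi^{-1}\arg(y/y')$ is locally constant on $\{f\ne0\}$.

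(b) At regular zeros other than $p,q$, the jump $\epsilon=h|_{f<0}-h|_{f>0}$ equals $\pm1$.

Orient the curve along $\nabla f^\perp$. By (a), $\epsilon$ is larger by two just ahead of $q$ than just behind it. By (b), it is therefore $+1$ ahead of $q$ and $-1$ behind.

Let $\Omega=\limsup_{x\to q}h-\limsup_{x\to p}h$. By (a) and (b), $h$ oscillates by at most an absolute constant near each vortex. Along a convergent sequence of states, $\mathrm{ind}X|_{x=q}-\mathrm{ind}X|_{x=p}$ thus eventually differs from the limiting $\Omega$ by at most an absolute constant.

At $p$ and at $q$, the root mean square of $|\nabla\det\mathcal H|$ over $W$ is at most $c|v|\mathcal D(X)$. With $R=|q-p|$, the factor $e^{-R^2/2}$ in $f$ compensates the larger variance of $X$ at $p$. Moreover $d^2v=d^2q/4t^2$, and $\int_0^1|v|^2\varrho\,t^{-2}dt$ is bounded for $R\ge1$ when $|v|=R/2t$. Integrating (12) over $q$ gives, as $R\to\infty$,

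$$\mu\{|p|<1,\ |q-p|<R\}=O(R),\qquad\mu\{|p|<1,\ |q-p|<R,\ |\Omega|\le L\}=o(R).\tag{20}$$

Next we move the vortex $q$. Define

$$\begin{gathered}D=C+tK,\quad d=\det D,\quad\omega=v^\perp\cdot w,\quad\xi^*=-\omega^*\mathrm{adj}\,D,\quad g=d\,v+2t\,\xi^*w,\\ \kappa=\frac{\mathrm{Im}\,d}{2(1-t^2)},\qquad\zeta=(tA\xi-i\kappa w)^\perp .\end{gathered}\tag{21}$$

The pair $g$ is the gradient of $\det\mathcal H$ at $q$, so it is real. Let $V$ be the vector field

$$\begin{aligned}\dot p&=0,\qquad\dot t=\mathrm{Re}\,d,\qquad\dot v=2\,\mathrm{Re}\,\xi^*w,\\\dot w&=A\xi-(1-t^2)v\xi+C\zeta/N,\\\dot A&=-\xi w^*-w\xi^*-2g^\perp C/N,\\\dot C&=2g^\perp\!\cdot A-w\cdot\zeta^*-\zeta\cdot w^*-t(1-t^2)(\xi\omega^*+\omega\xi^*).\end{aligned}\tag{22}$$

Then $\dot q=2g^\perp$ is tangent to the curve. Let $\mathrm{div}_\varrho$ denote divergence with respect to $\varrho\,dt\,d^2v\,dP_0$.

**Lemma 4.** *For bounded real $y$ and any bordered determinant $B$, uniformly in $t$ and $v$,*

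$$(1-t^2)\big(E|Vf(x)|+E|B\,\mathrm{div}_\varrho V|\big)\le o(Z)\,(1+|v|)^c.\tag{23}$$

*Proof.* Call a vector $\phi$ *local* if $|\phi|+|C\phi|/\sqrt N$ is moderate. For any bounded matrix $T$, the vector $\phi=\mathrm{adj}(X+WTW^*)w_l$ is local. Its length is the root mean square of the bordered determinant $w_3^*\phi$ over an additional column. The equation $(X+WTW^*)\phi=\det(X+WTW^*)w_l$ then controls $C\phi$. In particular $\xi$ is local, with a constant proportional to $|v|$.

For local $\phi,\psi$ we shall make the replacements

$$\frac{W^*W}N\approx1,\qquad\frac{\mathrm{Tr}A_r}N\approx0,\qquad\frac{\phi^*A_rw_l}N\approx0,\qquad\frac{\phi^*A_rA_l\psi}N\approx\delta_{rl}\,\phi^*\psi.\tag{24}$$

The first two have errors $O(N^{-1/2})$ in every $L^r$. For the others, let $\Pi$ be the spectral projection of $C$ on $[-N^{3/4},N^{3/4}]$. Then $|(1-\Pi)\phi|$ is $N^{-1/4}$ times a moderate variable. If $\Pi$ has rank at most $\delta N$, the Gaussian tail bound and a net give conditional norms $O(\sqrt\delta)+o(1)$ for $\|\Pi(A_rA_l/N-\delta_{rl})\Pi\|$ and $|\Pi A_rw_l|/N$.

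The rank is larger with probability at most $e^{-c_\delta N^2}$. This event is negligible, since our integrands are polynomials of degree $O(N)$ and have second moments at most $e^{O(N)}Z^2$. Each error term in (23) contains exactly two moderate factors. By Hölder's inequality, letting $\delta\to0$ after $N\to\infty$, the replacements (24) cost $o(Z)$.

*The curve.* Write $V=V_a+V_b+V_c$, where

$$V_b:\ \ \dot w=t^2v\xi+C\zeta/N,\quad\dot C=t^3(\xi\omega^*+\omega\xi^*)+2i\kappa t^2K;\qquad V_c:\ \ \dot A=-\dot q\,C/N.$$

The remaining part $V_a$ preserves $\det\mathcal H(x)$ exactly. From (21), $D=D^*+2tK$ and the reality of $g$, we have

$$\xi^*D=-d\,\omega^*,\qquad D\xi=-g^\perp\!\cdot w,\qquad2t\,\omega^*\xi=-g^\perp\!\cdot v.$$

Under $V_a$, $\dot D=2g^\perp\!\cdot A+d\,K+2t\,w^\perp\!\cdot\xi^*A-2t\,\xi\omega^*$. Comparing the four blocks, we find

$$V_a\mathcal H(x)=[\mathcal H(x),\Theta]+\mathcal A_1Q\mathcal A_2-\mathcal A_2Q\mathcal A_1,\qquad\Theta=\begin{pmatrix}0&-\xi^*\\\xi&0\end{pmatrix},\quad Q=\begin{pmatrix}d&2t\xi^*\\0&0\end{pmatrix}.\tag{25}$$

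Here $Q\mathcal H(q)=\mathcal H(q)Q=0$. Rotate the axes so that $y=(y_1,0)$. Then $\mathcal H^{-1}\mathcal A_1Q=Q\mathcal A_1\mathcal H^{-1}=Q/y_1$, and hence $\mathrm{Tr}\,\mathcal H^{-1}V_a\mathcal H=0$.

For the other two parts we use (16). At fixed $y$, $(1-t^2)Vf$ is a polynomial of bounded degree in $t,v$. By interpolation it is enough to estimate it for $|v|\le2$ and $|\ell|\ge|y|$, where $T$ is bounded. Let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, so that $K=WJW^*$. Direct calculation gives

$$\mathrm{Tr}\,TJ=0,\qquad TJT=-t^2J,\qquad T(tv-y^\perp)=-t^2v^\perp.$$

For $V_b$, insert $C=\hat H-y\cdot A-WTW^*$ in $\mathrm{Tr}(TW^*\mathrm{adj}(\hat H)\dot W)$. Regard $\zeta$ as an $n\times2$ matrix. By (24), $W^*\zeta/N\approx-i\kappa J$, and against local vectors $(y\cdot A)\zeta/N\approx t\xi(y^\perp)^{\mathsf T}$. The term with $\hat H$ is proportional to $\mathrm{Tr}\,TJ=0$. Thus $\dot W$ may be replaced by $t\xi(tv-y^\perp)^{\mathsf T}+i\kappa WTJ$, and $\dot WTW^*$ by $-t^3\xi\omega^*-i\kappa t^2K$. This and its adjoint cancel $\dot C$. Hence $V_b\det\mathcal H\approx0$.

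For $V_c$, the trace $\mathrm{Tr}(C\,\mathrm{adj}\hat H)$ differs from $n\det\hat H$ by the derivative of $\det(C+s\,y\cdot A+sWTW^*)$ at $s=1$, which is moderate. So $V_c\det\mathcal H\approx-(y\cdot\dot q)\det\mathcal H$. This cancels the derivative of $e^{-y\cdot y/2}$, and we conclude that $Vf\approx0$.

*The Gaussian weight.* The density of $P_0$ is proportional to $e^{-\mathcal E}$, where $\mathcal E=\mathrm{Tr}\,C^2/2N+\mathrm{Tr}\,A\cdot A/2+w^*\cdot w$. In $V\mathcal E$ all terms containing $A$ or $\zeta$ cancel, leaving

$$V\mathcal E=-(1-t^2)\big[v\cdot\dot v+2t\,\mathrm{Re}\,\xi^*C\omega/N\big].$$

Now $\xi^*C\omega=-d|\omega|^2-t\xi^*K\omega$. By (24), its real part divided by $N$ is $\approx-\dot t|v|^2-t\,v\cdot\dot v/2$. Therefore

$$V\big[\mathcal E+\tfrac12(1-t^2)^2|v|^2\big]\approx0.$$

It remains to show that the Lebesgue divergence of $V$ is $\approx2t\dot t/(1-t^2)$.

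*The Lebesgue divergence.* Split $2g=g+\bar g$ and $i\kappa=(d-\bar d)/4(1-t^2)$. Then $V$ is the sum of $d\,V_0+\sum_j\bar\xi_jV_j$ and its complex conjugate, where $V_0,V_j$ are complex vector fields that contain neither $d$ nor $\xi$. Treat $w$ and $w^*$ as independent coordinates. No component of $V_0$ or $V_j$ depends on its own coordinate, so

$$\mathrm{div}\,V=2\,\mathrm{Re}\Big(V_0d+\sum_jV_j\bar\xi_j\Big).$$

Put $Y=K+v^\perp\!\cdot A$ and $S=WW^*$. Write $V_j=V_j'+V_j''$, where $V_j''$ acts only by $V_j''w^*=t\,e_j^*A^\perp C/N$. Equation (22) gives

$$\begin{gathered}V_0D=Y+\frac{2t^2K+t(CS+SC)/N}{4(1-t^2)},\qquad V_j'\omega^*=e_j^*Y,\\(V_j'D)_{kl}=2t\sum_r\big[(w_r^\perp)_k(A_r)_{jl}+(w_r^\perp)_j(A_r)_{kl}\big].\end{gathered}\tag{26}$$

The last expression is symmetric in $j,k$, whereas $\partial^2d/\partial D_{ji}\partial D_{kl}$ is antisymmetric. Hence $\sum_jV_j'\bar\xi_j=-\mathrm{Tr}(Y\mathrm{adj}D)$, which cancels the contribution of $Y$ to $V_0d$.

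In the rest of $V_0D$, substitute $C=D-tK$. The terms $2K-(KS+SK)/N$ are negligible by (24). What remains of $V_0d$ is $t\,d\,\mathrm{Tr}S/2N(1-t^2)\approx t\,d/(1-t^2)$, which is the required value.

Finally, substitute $C=D-tK$ in $V_j''$. The part containing $D$ multiplies $D$ on the left. Using $\mathrm{adj}(UD)=\mathrm{adj}D\,\mathrm{adj}U$, its contribution to $\sum_jV''_j\bar\xi_j$ is

$$N^{-1}\big[t^2\xi^*A\cdot w-(t\,d\,v+t^2\xi^*w)\cdot\mathrm{Tr}A\big]\approx0.$$

The part containing $K$ contributes $-t^2N^{-1}\sum_{r,l}\phi_{rl}^*A_r^\perp w_l^\perp$, where $\phi_{rl}^*$ is the derivative of $\xi^*$ under $w_r^*\mapsto w_r^*+sw_l^*$. Under this substitution $\xi$ stays local and is a polynomial of bounded degree in $s$. So $\phi_{rl}$ is local, and this contribution is also negligible. ∎

We can now state the conservation law. Let $q$ slide at unit speed along $\nabla f^\perp$, with $p$, $f$ and every $h(x)+\pi^{-1}\arg(x-q)$ held fixed. Write $\partial_s$ for the derivative along this motion. Let $\nu$ be the law of the pair $(f,h)$ of Lemma 2, multiplied by arc length for a point $p=q$ on its curve. We claim that

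$$\int\partial_s\varphi\,d\mu=-\int\epsilon(p)\,\varphi\,d\nu\tag{27}$$

for the following test functions. Choose two discs and rational points $x^1,\dots,x^k$ outside their closures. Let $\varphi$ be the product of three factors:

- a smooth function of $(p,q)$, supported in the product of the discs;
- a bounded measurable function of $(p,f)$ that vanishes if some $f(x^j)=0$;
- the indicator of prescribed differences between the integers $h(x^j)+\pi^{-1}\arg[(x^j-q)/(x^j-p)]$, with branches fixed over the discs.

First let the second factor be a smooth function of finitely many ratios $f(x)/|f(x^1)|$, compactly supported away from $f(x^j)=0$. At finite $N$, $\Psi=|f(x^1)|\varphi$ is then a smooth function of all the variables, with bounded derivatives in the values of $f$. Multiply $V$ by the sign in (18), and apply the divergence theorem to $\Psi V$ on $0\le t\le1$.

There is no flux at $t=1$, where $\varrho$ vanishes. At $t=0$ we have $\dot t=\epsilon(p)|\det C|$ and $|\nabla f(p)|=|v||\det C|$. By Lemma 4, up to $o(Z)$,

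$$2\int|f(x^1)||\nabla f(q)|\,\partial_s\varphi\;\varrho\,d^2p\,dt\,d^2v\,dP_0=-\int_{t=0}\epsilon(p)|f(x^1)||\det C|\,\varphi\;e^{-|v|^2/2}d^2p\,d^2v\,dP_0.$$

Conditioned on a zero level, a GUE matrix is unitarily equivalent to $0\oplus C$ with $C$ distributed by $P_1$. The gradient $v$ of that level is a standard Gaussian. The Kac–Rice formula and (10) therefore identify $\nu$ as the limit of $(2\pi^2)^{-1}|v|e^{-|v|^2/2}d^2p\,d^2v\,dP_1$.

Divide by $2\pi^2Z$ and let $N\to\infty$. The ratios used generate the Borel sets of $f$, so the result is an equality of finite signed measures in $(p,f)$. We may multiply it by $|\nabla f(p)|/|f(x^1)|$ and by any bounded measurable function. This proves (27).

For small discs around regular zeros, the heights outside the discs determine the state, by (a). After disintegration over $(p,f)$ and these heights, (27) is an equation in the single variable $s$. It says that $\mu$ has constant density along each orbit of the sliding motion, except for a source $\epsilon\nu$ at $q=p$.

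Recall that $\epsilon=+1$ ahead of $q$ and $\epsilon=-1$ behind it. A state with $q=p$ can therefore only be left if $\epsilon(p)=+1$, and only be reached if $\epsilon(p)=-1$. Thus orbits start with intensity $\nu|_{\epsilon=+1}$ and end with intensity $\nu|_{\epsilon=-1}$.

*Proof of Theorem 1.* An orbit that starts on an oval $\gamma$ goes once around it and ends. In doing so it changes $h$ by two inside $\gamma$ and not at all outside. It reverses $\sigma_\gamma$ and preserves $f$ and every other jump.

The restriction of $\nu$ to ovals is therefore invariant under reversal of the marked oval. Divide by the length of that oval and enumerate the ovals measurably in terms of $f$. We find that the conditional law of the signs is invariant under each single reversal. Hence the signs are independent and uniform.

It remains to exclude unbounded components. Forget $h$ for a moment. The symmetry $H\to-H$ shows that $(f,h)$ and $(f,-h)$ have the same law, so the source in (27) cancels. The marginal of $\mu$ on $(p,q,f)$ is then uniform in $q$ along each component of the regular part of the curve.

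By Lemma 1, $|\nabla f(p)|/|\nabla f(q)|$ is $\mu$-integrable over bounded sets of $(p,q)$. But $\int ds/|\nabla f|$ diverges on an arc that approaches a singular zero. The component $\gamma'$ through $q$ is therefore an oval, or a line that tends to infinity at both ends.

Reflection in the perpendicular bisector of $pq$ exchanges $p$ and $q$ in (16). It also moves the center of $X$ and of the Gaussian factor, which by (10) has no effect in the limit. So the same conclusions hold for $p$ and its component $\gamma$. The marginal of $\mu$ has the form

$$d\mathsf M(f,\gamma,\gamma')\,ds(p)\,ds(q),\tag{28}$$

with $\mathsf M$ invariant under translations. The jump $\epsilon$ changes sign at $q$ and can change elsewhere only at $p$, so a closed $\gamma'$ must contain $p$. By symmetry, either $\gamma=\gamma'$ is an oval or both components are unbounded. Restrict $\mathsf M$ to the second case, and suppose that it is nonzero.

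Factor $d\mathsf M\,ds(q)=d\mathsf M^0\,d^2q$, where $\mathsf M^0$ describes the picture as seen from $q$. This measure is invariant under sliding $q$ and recentering. By (20), the $\mathsf M^0$-integral of the length of $\gamma$ within distance $R$ of $q$ is $O(R)$. For unbounded $\gamma$, this length divided by $R$ has lower limit at least one. Fatou's lemma shows that $\mathsf M^0$ is finite.

By Birkhoff's theorem, $q_s/s$ has a limit $\mathbf u$ as $s\to\pm\infty$. If $\mathbf u=0$, the length of $\gamma'$ within distance $R$ of $p$ grows faster than $R$. This is excluded almost everywhere by (20) and Fatou's lemma. Hence $\mathbf u\ne0$, and $\arg(q_s-p)$ converges at both ends.

Choose $\arg(q_{s'}-q_s)$ continuously on $s<s'$. On the diagonal it becomes the tangent angle $\vartheta(s)$. As $s'\to\infty$, it tends to a value $\vartheta_\infty$ of $\arg\mathbf u$ that does not depend on $s$. The difference $\vartheta(s)-\vartheta_\infty$ is a function of the picture seen from $q_s$. By Birkhoff's theorem again, $\vartheta(s)$ is bounded on a set of times of positive density, in both directions.

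Now restore $h$ and follow an orbit to infinity. At a fixed point near $p$, the sliding rule keeps $h$ bounded. At a point moving just to the left of $q_s$, property (a) and the sliding rule give $h=-\vartheta(s)/\pi+O(1)$. Thus $\Omega(s)=-\vartheta(s)/\pi+O(1)$, with a constant that depends on the orbit.

On almost every such orbit there is consequently an $L$ for which $\{|q-p|<R,\ |\Omega|\le L\}$ has length at least a positive multiple of $R$, for all large $R$. Fatou's lemma contradicts the second estimate in (20). So $\mu$ is carried by states in which $p$ and $q$ lie on one oval.

If $\nu$ gave positive mass to unbounded components, they would emit or absorb unbounded orbits of positive $\mu$-measure. Hence all components of $\{f=0\}$ are closed. ∎

*Proof of Theorem 2.* The height difference between the two points is a sum of $\mathcal N(R)$ signs, which are independent and uniform given $f$. Therefore

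$$E(\cos\alpha)^{\mathcal N(R)}=E\,e^{i\alpha[h(R,0)-h(0,0)]}.$$

Equation (11) with $a=0$ gives (3). Two points lie in the same component of $\{f\ne0\}$ exactly when no oval separates them, so $\alpha=\pi/2$ gives (4). ∎

*Proof of Theorem 3.* Given $f$, half of the mass of $\nu$ has $\epsilon=+1$. The marginal of $2\mu$ is therefore $E\sum_\gamma ds(p)\,ds(q)$, with both points on $\gamma$.

Take the first axis along $q-p$. By the Blaschke–Petkantschin formula and invariance under rigid motions, $\Gamma$ is the density of this measure with respect to $d^2p\,d^2q$, after weighting by the sines of the two crossing angles. The sines replace both gradients in (19) by $\partial_1f$.

On the axis, (17) reads $\det\mathcal H=-(x_1-p_1)(x_1-q_1)\,w_1^*\mathrm{adj}(X)w_1$. The last factor is $|w_1|^2$ times the determinant of an independent family of the form (1), of size $n-1$. By Lemma 1 and the asymptotics of $Z$, the limit (6) exists and $Z^{-1}E|\partial_1f(p)\,\partial_1f(q)|\to R^2\Phi(R)$. Since $|v|=R/2t$ and $d^2v=d^2q/4t^2$,

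$$\Gamma(R)=\frac{R^2\Phi(R)}{2\pi^2}\int_0^1\frac{1-t^2}{t^2}\,e^{-R^2(1-t^2)^2/8t^2}\,dt.$$

The substitution $u=R(t+1/t)/2$ gives (5). Equation (11) with $a=1$ and $\alpha=0$ gives $\Phi(R)\sim G(\frac32)^4/(\sqrt2R)$, and the asymptotic form of $\Gamma$ follows. ∎

To summarize, in the microscopic limit at the band center, the level contours of the two-parameter Gaussian unitary ensemble are closed loops with independent orientations, as in the $O(2)$ loop model. This symmetry expresses nonlocal properties of the curves through spectral averages at two parameter values. It yields the nesting exponents and both two-point connectivities, with their amplitudes. It is natural to conjecture that the rescaled ovals converge to nested CLE$_4$. The divergence calculation uses the complex structure of the ensemble, and the geometry at a finite value of the crossover parameter of Ref. [3] remains open.

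---

[1] P. Pechukas, Phys. Rev. Lett. **51**, 943 (1983); T. Yukawa, Phys. Rev. Lett. **54**, 1883 (1985).

[2] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993).

[3] N. Taniguchi, A. Hashimoto, B. D. Simons and B. L. Altshuler, Europhys. Lett. **27**, 335 (1994), cond-mat/9404026.

[4] A. Pandey and M. L. Mehta, Commun. Math. Phys. **87**, 449 (1983).

[5] E. Bogomolny and C. Schmit, Phys. Rev. Lett. **88**, 114102 (2002).

[6] F. Nazarov and M. Sodin, Amer. J. Math. **131**, 1337 (2009); J.-Y. Welschinger, arXiv:1409.5679; A. Lerario and E. Lundberg, arXiv:1601.02295.

[7] R. Kenyon, Commun. Math. Phys. **326**, 477 (2014); J. Dubédat, J. Eur. Math. Soc. **21**, 1 (2019); E. Averous, H. Duminil-Copin, T. He, P. Lammers and I. Manolescu, arXiv:2610.08507.

[8] J. Zakrzewski and D. Delande, Phys. Rev. E **47**, 1650 (1993); F. von Oppen, Phys. Rev. Lett. **73**, 798 (1994).

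[9] O. Schramm, S. Sheffield and D. B. Wilson, Commun. Math. Phys. **288**, 43 (2009); V. Beffara, Ann. Probab. **36**, 1421 (2008). For two-point functions of CLE$_4$ gaskets, see J. Aru and T. Lupu, arXiv:2604.15146.

[10] V. Vinnikov, Math. Ann. **296**, 453 (1993).

[11] M. S. Livšic, N. Kravitsky, A. S. Markus and V. Vinnikov, *Theory of Commuting Nonselfadjoint Operators* (Kluwer, 1995).

[12] J. Kondev and C. L. Henley, Phys. Rev. Lett. **74**, 4580 (1995); see also H. Saleur and B. Duplantier, Phys. Rev. Lett. **58**, 2325 (1987).

[13] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010); S. Janson, *Gaussian Hilbert Spaces* (Cambridge, 1997). At $y=0$, the limiting characteristic polynomial under $P_0$ is, up to normalization, that of R. Chhaibi, J. Najnudel and A. Nikeghbali, Invent. Math. **207**, 23 (2017).

[14] P. J. Forrester and E. M. Rains, J. Phys. A **42**, 385205 (2009).

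[15] A. Borodin and G. Olshanski, Commun. Math. Phys. **223**, 87 (2001); Y. Qiu, Adv. Math. **308**, 1209 (2017), arXiv:1410.1167, Theorems 1.1–1.3. We use the Hua–Pickrell parameters $s=0,1$.

[16] T. Ehrhardt, Oper. Theory Adv. Appl. **124**, 217 (2001), as stated in Theorem 1.1 of P. Deift, A. Its and I. Krasovsky, Ann. Math. **174**, 1243 (2011), arXiv:0905.0443.
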